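# An Entropic Cheeger Inequality and the Price of Rank in Graph-Based Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**—Graph clustering is often relaxed to optimization over positive semidefinite stochastic matrices, factorized as $\mathbf X=\mathbf Y\mathbf Y^T$ with $p$ columns. This paper determines what such a matrix certifies about the graph. Take any weighted graph with normalized Laplacian $\mathbf L$, and any feasible $\mathbf X$ of integer trace $k$. We construct a partition into exactly $k$ clusters whose normalized cut is at most $R+C\min\{\Delta,\sqrt{RH}\}$. Here $R=\langle\mathbf L,\mathbf X\rangle$, $\Delta=\mathrm{Tr}(\mathbf X-\mathbf X^2)$, $H=-\mathrm{Tr}(\mathbf X\log\mathbf X)$, and $C$ is an absolute constant. We then show that, for all $p\ge k\ge2$, the worst additive integrality gap of the rank-$p$ relaxation, over graphs on which its value is at most $R$, has order exactly
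$$\min\Big\{p-k,\ k,\ \sqrt{Rk\log\big(\min\{p,k^2\}/k\big)}\Big\}.$$
The inequality also yields an exact penalty with a dimension-free weight and a multiway Cheeger inequality in terms of the heat trace. No planted model or eigengap is assumed. The results concern feasible points and optimal values, not the convergence of a solver.

**Index Terms**—Low-rank factorization, stochastic matrices, normalized cut, Cheeger inequality, von Neumann entropy, integrality gap.

## 1 INTRODUCTION

A partition of $n$ objects into $k$ clusters can be encoded by the matrix that averages within each cluster. This matrix is positive semidefinite, entrywise nonnegative and stochastic, and its trace is $k$. Keeping only these properties gives the standard semidefinite relaxations of normalized cut and of $k$-means [2], [3], [4]. Douik and Hassibi [1] make problems over positive semidefinite stochastic matrices cheaper to solve by writing $\mathbf X=\mathbf Y\mathbf Y^T$, with $\mathbf Y\in\mathbb R^{n\times p}$, and optimizing over a Riemannian manifold. They increase $p$ until $\mathbf X$ solves the unfactorized problem.

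The goal of clustering, however, is a partition, and here a small $p$ is an advantage. For $p=k$, every feasible matrix of trace $k$ is already a partition. Each further column admits new fractional solutions. This raises a basic question: if a solver returns a rank-$p$ matrix with a small objective value, how good a clustering must the graph have?

This paper answers the question for normalized cut, up to an absolute constant, at every rank and every objective value. The answer comes from the von Neumann entropy of $\mathbf X$, which vanishes on partitions and is at most $k\log(p/k)$ in rank $p$.

### 1.1 Related Work

The semidefinite relaxation of normalized cut goes back to Xing and Jordan [3], and doubly stochastic normalization is studied in [5]. Ling and Strohmer [6] prove that the relaxation is exact under a spectral proximity condition. Low-rank factorization was developed by Burer and Monteiro [7]. Its theory largely asks when the factorized problem reaches the convex optimum [1], [8] or a planted solution [9], [10]. Here we ask how far an arbitrary low-rank feasible point can be from a partition.

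The closest worst-case results are the higher-order Cheeger inequalities. Let $\lambda_1\le\lambda_2\le\cdots$ be the Laplacian eigenvalues. Lee, Oveis Gharan and Trevisan [11] and Louis, Raghavendra, Tetali and Vempala [12] find $\Omega(k)$ disjoint sets of conductance $O(\sqrt{\lambda_k\log k})$. Li [13] recently obtained exactly $k$ such sets. Stronger bounds are known under spectral gaps [11], [14]. These results control the worst cluster, whereas we control the sum over clusters. They depend on the spectrum and do not improve when a low-rank feasible matrix is available.

Our proofs use several known ideas:

- Localization by a heat-trace estimate is due to Arora, Barak and Steurer [15]. We start the heat flow from the feasible matrix instead of the identity, so that its entropy takes the place of the size of the graph.
- The choice of centers follows the filtering method for $k$-median [16].
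- The random partition is a form of orthogonal separator [17], built by correlated sampling [18]. Repeated calls to a small-set procedure appear in [19].
- Li [13] also reaches the exact count by a dimension argument in which a set may be counted twice.
- Tensor squares are used for integrality gaps in [20], and noise graphs are the tight examples in [11], [12].
- Dimension-free stability of almost idempotent maps, in a different norm, is studied by Kitaev [21].

### 1.2 Contributions

The first contribution is a Cheeger inequality for positive semidefinite stochastic matrices (Theorem 1). It produces exactly $k$ clusters, has leading coefficient one, and involves neither $n$ nor $k$ explicitly.

The second is the exact order of the worst-case gap at each rank (Theorem 2). With $s\le k$ spare columns, the gap has order $\min\{s,\sqrt{Rs}\}$, however many clusters there are. With $p=O(k)$, Cheeger's square-root bound holds without a logarithm. The factor $\sqrt{\log k}$ of spectral partitioning appears gradually as $\sqrt{\log(p/k)}$, and stops growing at $p=k^2$.

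Section 2 states the results. Section 3 studies the geometry of the rows of $\mathbf Y$, and Section 4 proves the entropy bound. Section 5 assembles the rounding algorithm and the upper bounds. Section 6 gives the matching instances, and Section 7 concludes.

## 2 NORMALIZED CUT AND ITS LOW-RANK RELAXATION

### 2.1 Problem Formulation

A graph on $[n]$ has symmetric edge weights $w_{ij}\ge0$ and vertex weights $d_i>0$ with $\sum_jw_{ij}\le d_i$. For a nonempty set $S$, let
$$\mathrm{vol}(S)=\sum_{i\in S}d_i,\qquad \mathrm{cut}(S)=\sum_{i\in S,\,j\notin S}w_{ij},\qquad \phi(S)=\frac{\mathrm{cut}(S)}{\mathrm{vol}(S)}.$$
For an integer $1\le k\le n$, let $\mathrm{NCut}_k$ be the minimum of $\sum_a\phi(S_a)$ over partitions into exactly $k$ nonempty sets. Taking $d_i$ to be the degree gives normalized cut. Taking $d_i$ constant gives ratio cut, up to scale.

Let $\mathbf D=\mathrm{Diag}(\mathbf d)$ and $\mathbf L=\mathbf D^{-1/2}(\mathrm{Diag}(\mathbf W\mathbf 1)-\mathbf W)\mathbf D^{-1/2}$, with eigenvalues $0=\lambda_1\le\dots\le\lambda_n\le2$. For $p\ge k$, the rank-$p$ relaxation is
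$$\mathrm{OPT}_{k,p}=\min_{\mathbf X\in\mathcal X_{k,p}}\langle\mathbf L,\mathbf X\rangle,$$
$$\mathcal X_{k,p}=\{\mathbf X=\mathbf Y\mathbf Y^T:\ \mathbf Y\in\mathbb R^{n\times p},\ \mathbf X\ge\mathbf 0,\ \mathbf X\sqrt{\mathbf d}=\sqrt{\mathbf d},\ \mathrm{Tr}\,\mathbf X=k\}.$$
For $\mathbf d=\mathbf 1$, this is the trace-$k$ slice of the factorized feasible set of [1]. Every feasible matrix satisfies $\mathbf X\preceq\mathbf I$, because it is nonnegative and has a positive eigenvector of eigenvalue one.

To a family of disjoint nonempty sets, associate the orthogonal projection $\mathbf P$ onto the span of the vectors $\mathbf D^{1/2}\mathbf 1_S$. Then $\langle\mathbf L,\mathbf P\rangle=\sum_S\phi(S)$. If the family is a partition into $k$ sets, we call $\mathbf P$ a $k$-partition matrix. Such matrices are feasible.

### 2.2 Notation and Terminology

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if both $a\lesssim b$ and $b\lesssim a$. Logarithms are natural and $0\log0=0$. Vertex weights are extended additively to sets. For $\mathbf 0\preceq\mathbf X\preceq\mathbf I$, define the value, the defect and the entropy by
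$$R=\langle\mathbf L,\mathbf X\rangle,\qquad\Delta=\mathrm{Tr}(\mathbf X-\mathbf X^2),\qquad H=-\mathrm{Tr}(\mathbf X\log\mathbf X).$$
Note that $\Delta\le H$. Write the $i$-th row of $\mathbf Y$ as $\sqrt{d_i}\,y_i^T$, so that $R=\sum_{i<j}w_{ij}|y_i-y_j|^2$. The $d$-weighted mean of the $y_i$ over $S$ is $\bar y_S$.

We use three elementary facts.

*Sweep.* For a nonzero $f\ge0$, integration over $v>0$ shows that some nonempty level set $\{f^2>v\}$ has $\phi\le\sum_{i<j}w_{ij}|f_i^2-f_j^2|/\sum_id_if_i^2$. By Cauchy–Schwarz,
$$\sum_{i<j}w_{ij}|f_i^2-f_j^2|\le\Big(\sum_{i<j}w_{ij}(f_i-f_j)^2\Big)^{1/2}\Big(2\sum_id_if_i^2\Big)^{1/2}.\tag{1}$$

*Selection.* Suppose sets $T_j$ have weights $q_j\in[0,1]$ with $\sum_jq_j\ge s$, where $s$ is an integer. Then the $s$ sets of smallest conductance have total conductance at most $\sum_jq_j\phi(T_j)$.

*Completion.* Given $k$ disjoint nonempty sets, add all uncovered vertices to the set of largest volume. Its new cut is at most the sum of the other cuts. Hence the total conductance at most doubles.

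### 2.3 The Entropic Inequality and the Price of Rank

**Theorem 1.** *There is an absolute constant $C$ such that, for every graph, all $p\ge k$ and every $\mathbf X\in\mathcal X_{k,p}$,*
$$\mathrm{NCut}_k\le R+C\min\{\Delta,\sqrt{RH}\}.$$

For a number $R>0$, let $\Gamma(k,p,R)$ be the supremum of $\mathrm{NCut}_k-\mathrm{OPT}_{k,p}$ over all graphs, of any size, with $\mathrm{OPT}_{k,p}\le R$.

**Theorem 2.** *For all integers $p\ge k\ge2$ and all $R>0$,*
$$\Gamma(k,p,R)\asymp\min\Big\{p-k,\ k,\ \sqrt{Rk\log\big(\min\{p,k^2\}/k\big)}\Big\}.$$
*The lower bound holds already for $\mathbf d=\mathbf 1$.*

**Corollary 1.** *The following hold for every graph, with $C$ as in Theorem 1.*

*(a) If $\gamma>C$ and $p\ge k$, the minimizers of $\langle\mathbf L,\mathbf X\rangle-\gamma\|\mathbf X\|_F^2$ over $\mathcal X_{k,p}$ are exactly the optimal $k$-partition matrices.*

*(b) If $t>0$ and $\sum_ie^{-t\lambda_i}$ equals an integer $k$, then $\mathrm{NCut}_k\le(1+C\sqrt t)\sum_i\lambda_ie^{-t\lambda_i}$.*

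*(c) For every $k$, $\mathrm{NCut}_k\lesssim\sqrt{k(\lambda_1+\dots+\lambda_k)\log(2\min\{k,n/k\})}$.*

Nonnegativity is essential in Theorem 1. The spectral projection onto $k$ bottom eigenvectors, including $\sqrt{\mathbf d}$, meets all the other constraints and has $H=0$. On a long cycle with $k=3$, its value is of order $n^{-2}$, whereas $\mathrm{NCut}_3$ is of order $n^{-1}$.

## 3 GEOMETRY OF THE ROWS OF THE FACTOR

In Sections 3 and 4, $\mathbf X$ is entrywise nonnegative, has a positive diagonal and integer trace $k$, and satisfies $\mathbf 0\preceq\mathbf X\preceq\mathbf I$. We call such a matrix *admissible*. Feasible matrices are admissible. The row-sum constraint is used only in Subsection 3.2.

### 3.1 Nets and Cores

Put $r_i=|y_i|$, $u_i=y_i/r_i$ and $\mu_i=d_ir_i^2$. Define
$$\xi_i=(u_i,\log r_i),\qquad\delta_{ij}=|\xi_i-\xi_j|,\qquad\bar\delta_{ij}=\min\{1,\delta_{ij}\}.$$
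The identity $|y_i-y_j|^2=(r_i-r_j)^2+r_ir_j|u_i-u_j|^2$ gives
$$\min(r_i,r_j)\,\delta_{ij}\le|y_i-y_j|\le\max(r_i,r_j)\,\delta_{ij},\qquad\max(r_i,r_j)\,\bar\delta_{ij}\le2|y_i-y_j|.\tag{2}$$
For the last inequality, distinguish whether or not $r_i$ and $r_j$ are within a factor of two.

The matrix $\mathbf G=\mathbf Y^T\mathbf Y=\sum_i\mu_iu_iu_i^T$ has the same nonzero eigenvalues as $\mathbf X$, so $\mathbf G\preceq\mathbf I$. Let $B(i,b)=\{j:\delta_{ij}\le b\}$. On $B(i,1/2)$ we have $\langle u_i,u_j\rangle\ge7/8$. Since $u_i^T\mathbf Gu_i\le1$, it follows that
$$\mu(B(i,1/2))\le2.\tag{3}$$

Fix $\rho=1/2000$. A vertex $i$ is *heavy* if $\mu(B(i,\rho))\ge\rho^2$. A *net* is a maximal set $\mathcal C$ of heavy vertices at pairwise distances greater than $8\rho$. It may be empty. Given a net, set
$$m=|\mathcal C|,\qquad\ell_i=\min\Big\{1,\min_{c\in\mathcal C}\delta_{ic}\Big\},\qquad\omega_i=\mu_i\ell_i^2,\qquad J=\sum_i\omega_i.$$

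For $b\in[\rho,4\rho]$, the *cores* of radius $b$ are the disjoint balls $S_c=B(c,b)$, $c\in\mathcal C$. They satisfy $\rho^2\le\mu(S_c)\le2$. For $i\in S_c$ and $j\notin S_c$, we therefore have
$$\ell_i=\delta_{ic},\qquad\frac12\le\frac{r_i^2}{r_c^2}\le2,\qquad\frac{\rho^2}{4r_i^2}\le\mathrm{vol}(S_c)\le\frac4{r_c^2},\qquad\ell_i+\bar\delta_{ij}\ge\rho.\tag{4}$$
Let $V_c=\sum_{i\in S_c}d_i|y_i-\bar y_{S_c}|^2$. Replacing the mean by $y_c$ and using (2) gives
$$\sum_cV_c\le2J.\tag{5}$$

**Lemma 1.** *Every net has the following properties.*

*(a) $k-m\le J\le k$, and $\omega(B(i,\rho))\le162\rho^2$ for every vertex $i$.*

*(b) Each of the intervals $[\rho,2\rho]$ and $[3\rho,4\rho]$ contains a radius for which $\sum_c\phi(S_c)\lesssim R+\sqrt{RJ}$.*

*Proof:* (a) Let $\mathbf Q_0$ project onto the orthogonal complement of the vectors $u_c$. Then $|\mathbf Q_0u_i|\le\ell_i$, so $k-m\le\mathrm{Tr}(\mathbf Q_0\mathbf G)\le J\le k$.

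If $i$ is not heavy, then $\omega(B(i,\rho))<\rho^2$. If $i$ is heavy, then $\ell\le9\rho$ on $B(i,\rho)$ by maximality, and (3) applies.

(b) Choose $b$ uniformly in the interval. A vertex $i$ can belong to the core of only one center $c$. The event $i\in S_c$, $j\notin S_c$ has probability at most $\bar\delta_{ij}/\rho$, and it is impossible unless $\ell_i+\bar\delta_{ij}\ge\rho$. By (4), (2) and Cauchy–Schwarz,
$$\mathbb E\sum_c\phi(S_c)\le4\rho^{-4}\sum_{i,j}w_{ij}r_i^2\bar\delta_{ij}(\ell_i+\bar\delta_{ij})\lesssim\sqrt{RJ}+R.\qquad\square$$

We call the two families in Lemma 1(b) the *small* and the *large* cores.

### 3.2 Rounding with Loss Linear in the Defect

**Proposition 1.** *Let $\mathbf X\in\mathcal X_{k,p}$. There is a net with $J\lesssim\Delta$. There is also a $k$-partition matrix $\mathbf P$ with $\|\mathbf P-\mathbf X\|_F^2\lesssim\Delta$ and $\langle\mathbf L,\mathbf P\rangle-R\lesssim\Delta$.*

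*Proof:* The numbers $\kappa_{ij}=d_j\langle y_i,y_j\rangle$ are transition probabilities, and $d_i\kappa_{ij}$ is symmetric. Let $\eta_i=\sum_j\kappa_{ij}\bar\delta_{ij}^2$. By (2),
$$\sum_i\mu_i\eta_i\le4\sum_{i,j}d_i\kappa_{ij}|y_i-y_j|^2=8\Delta.\tag{6}$$

*The net.* Scan the heavy vertices in increasing order of $\eta_i$. Keep a vertex if its distance from all those already kept exceeds $8\rho$. We claim that $\ell_i^2\lesssim\eta_i$ for every $i$. By (6), this gives $J\lesssim\Delta$.

The claim is clear if $\eta_i>\rho^2/2$. Otherwise, Markov's inequality gives $\sum_{j\in B(i,\rho)}\kappa_{ij}\ge1/2$. Since $\kappa_{ij}\le2\mu_j$ on this ball, $\mu(B(i,\rho))\ge1/4$, and $i$ is heavy. Thus some center $c$ has $\delta_{ic}\le8\rho$ and $\eta_c\le\eta_i$. On $B(i,\rho)$, both $\kappa_{ij}$ and $\kappa_{cj}$ are at least $\mu_j/2$. Hence
$$\tfrac14\delta_{ic}^2\le\sum_{j\in B(i,\rho)}2\mu_j(\delta_{ij}^2+\delta_{cj}^2)\le4(\eta_i+\eta_c)\le8\eta_i,$$
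which proves the claim.

*The partition.* For the projection $\mathbf P$ of any disjoint family, direct calculation gives
$$\alpha(\mathbf P):=\mathrm{Tr}\,\mathbf P(\mathbf I-\mathbf X)=\sum_S\frac1{\mathrm{vol}(S)}\sum_{i\in S,\,j\notin S}d_i\kappa_{ij},$$
$$\alpha'(\mathbf P):=\mathrm{Tr}\,\mathbf X(\mathbf I-\mathbf P)=\sum_S\sum_{i\in S}d_i|y_i-\bar y_S|^2+\sum_{i\text{ uncovered}}\mu_i.$$
These nonnegative numbers satisfy
$$\alpha+\alpha'=\|\mathbf P-\mathbf X\|_F^2+\Delta,\qquad\alpha-\alpha'=\mathrm{Tr}\,\mathbf P-k.\tag{7}$$

Let $\mathbf P_0$ correspond to the cores of radius $\rho$, and let $Z$ be the uncovered set. Since $\ell>\rho$ on $Z$, (5) gives $\alpha'(\mathbf P_0)\lesssim J$. By (4), $\alpha(\mathbf P_0)\lesssim\sum_i\mu_i(\ell_i^2+\eta_i)$. Thus $\alpha(\mathbf P_0)+\alpha'(\mathbf P_0)\le C_1\Delta$ for an absolute $C_1$.

Suppose $Z\ne\emptyset$. If $C_1\Delta\ge1/4$, make $Z$ a new part. This changes $\mathbf P_0$ by $1\lesssim\Delta$ in squared Frobenius norm.

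If $C_1\Delta<1/4$, then (7) gives $m=k$ and $\|\mathbf X-\mathbf P_0\|_F\le1/2$. Let $S^*$ be the core of largest volume and $\mathbf v=\mathbf D^{1/2}\mathbf 1_Z$. Since $\mathbf P_0\mathbf v=\mathbf 0$,
$$\tfrac12\mathrm{vol}(Z)\le\mathbf v^T(\mathbf I-\mathbf X)\mathbf v=\sum_{i\notin Z,\,j\in Z}d_i\kappa_{ij}\le\mathrm{vol}(S^*)\,C_1\Delta.$$
Merging $Z$ into $S^*$ therefore changes $\mathbf P_0$ by $2\,\mathrm{vol}(Z)/\mathrm{vol}(S^*\cup Z)\lesssim\Delta$ in squared norm.

In all cases we obtain a partition matrix $\mathbf P_1$ with $\|\mathbf P_1-\mathbf X\|_F^2\lesssim\Delta$. By (7), $|\mathrm{Tr}\,\mathbf P_1-k|\lesssim\Delta$. Coarsen or refine it to a $k$-partition matrix $\mathbf P$. The two projections are nested, so $\|\mathbf P-\mathbf P_1\|_F^2=|\mathrm{Tr}\,\mathbf P_1-k|$. Hence $\|\mathbf P-\mathbf X\|_F^2\lesssim\Delta$, and $\alpha(\mathbf P)\lesssim\Delta$ by (7).

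*The objective.* For $i$ in a part $S$, put $e_i=\sum_{j\notin S}\kappa_{ij}$. Then $\langle y_i,\bar y_S\rangle=(1-e_i)/\mathrm{vol}(S)$ and $|\bar y_S|^2\le1/\mathrm{vol}(S)$. Let $j$ lie in another part $T$. Using $\langle\bar y_S,\bar y_T\rangle\ge0$,
$$\begin{aligned}|y_i-y_j|^2&\ge2\langle y_i-y_j,\bar y_S-\bar y_T\rangle-|\bar y_S-\bar y_T|^2\\&\ge\frac{1-2e_i}{\mathrm{vol}(S)}+\frac{1-2e_j}{\mathrm{vol}(T)}-2\langle y_i,\bar y_T\rangle-2\langle y_j,\bar y_S\rangle.\end{aligned}$$
Multiply by $w_{ij}$ and sum over the cut edges. The terms containing $e_i$ or $e_j$ total at most $2\alpha(\mathbf P)$. The inner products are nonnegative, and they total at most
$$2\sum_T\sum_{i\notin T}d_i\langle y_i,\bar y_T\rangle=2\alpha(\mathbf P).$$
Therefore $\langle\mathbf L,\mathbf P\rangle\le R+4\alpha(\mathbf P)$. $\square$

## 4 ROUNDING WITH LOSS GOVERNED BY THE ENTROPY

**Proposition 2.** *For every admissible $\mathbf X$ and every net,*
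$$\mathrm{NCut}_k\lesssim R+\sqrt{R(J+H)}.$$

The proof occupies this section. By completion, it suffices to find $k$ disjoint nonempty sets with this total conductance.

Ky Fan's principle gives $\lambda_1+\dots+\lambda_k\le R$. If $R=0$, the graph therefore has at least $k$ components, and there is nothing to prove. If $m\ge k$, Lemma 1(b) supplies the sets. Assume from now on that $R>0$ and that
$$s=k-m\ge1$$
sets are missing. Throughout this section, $S_c$ and $V_c$ refer to the large cores.

### 4.1 Splitting the Cores

Suppose first that $\sum_cV_c\ge s/4$. Let $b_0=23\rho$. By (2) and (4), $\mathrm{vol}(S_c)|y_i-y_j|^2\le b_0^2$ for $i,j\in S_c$.

Independently for each core, draw a standard Gaussian vector $g$, a uniform sign $\sigma$, and a uniform $v\in[0,b_0^2]$. Put $f_i=\sqrt{\mathrm{vol}(S_c)}\,\langle g,y_i\rangle$, and let $f_*$ be a $d$-weighted median of $f$ on $S_c$. Define
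$$T_c=\{i\in S_c:\sigma(f_i-f_*)>\sqrt v\},\qquad q_c=\frac{\mathrm{vol}(T_c)}{\mathrm{vol}(S_c)}\le\frac12.$$

A centered Gaussian $Z$ of variance at most $b_0^2$ satisfies
$$\mathbb E\min(Z^2,b_0^2)\ge\mathbb EZ^2-\frac{\mathbb EZ^4}{4b_0^2}\ge\tfrac14\mathbb EZ^2.$$
Let $i,j$ be independent $d$-weighted samples from $S_c$. Then
$$\mathbb Eq_c=\frac{\mathbb E\min((f_i-f_*)^2,b_0^2)}{2b_0^2}\ge\frac{\mathbb E\min((f_i-f_j)^2,b_0^2)}{8b_0^2}\ge\frac{V_c}{16b_0^2}.$$
Thus $\sum_cq_c$ has mean at least $8s$, and its variance is at most half its mean. By Chebyshev's inequality, $\sum_cq_c\ge s$ with probability at least $3/4$.

Let $\zeta_c$ be the weight of the edges between $T_c$ and $S_c\setminus T_c$, divided by $\mathrm{vol}(S_c)$. Let $R_c$ be the contribution to $R$ of the edges inside $S_c$. A median lies within one standard deviation of the mean, so
$$\mathbb E\sum_{i\in S_c}d_i(f_i-f_*)^2\le2\,\mathrm{vol}(S_c)V_c.$$
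Applying (1) inside $S_c$ to $(\sigma(f-f_*))_+$ gives $\mathbb E\zeta_c\le2b_0^{-2}\sqrt{R_cV_c}$. By (5) and Markov's inequality, $\sum_c\zeta_c\lesssim\sqrt{RJ}$ with probability at least $3/4$.

Fix an outcome in which both events hold. We have
$$\frac{\mathrm{cut}(T_c)}{\mathrm{vol}(S_c)}\le\phi(S_c)+\zeta_c,\qquad\phi(S_c\setminus T_c)\le2(\phi(S_c)+\zeta_c).$$
The first left-hand side equals $q_c\phi(T_c)$ when $T_c\ne\emptyset$. Selection with weights $q_c$ gives $s$ of the sets $T_c$. Together with the $m$ sets $S_c\setminus T_c$, they form $k$ disjoint sets of total conductance $\lesssim R+\sqrt{RJ}$.

### 4.2 A Low-Dimensional Component Outside the Cores

Suppose now that $\sum_cV_c<s/4$. Set
$$\varepsilon=R/s,\qquad h=16(J+H)/s.$$
Lemma 1(a) gives $h\ge16$, and so $\rho^{-2}\le e^h$.

Let $E$ be the span of the eigenvectors of $\mathbf G$ with eigenvalues at least $e^{-h}$. The other eigenvalues sum to at most $H/h\le s/4$. For $x\in[e^{-h},1]$ we have $1\le x+e^h(-x\log x)$. Therefore
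$$m<k-s/4\le\dim E\le k+e^hH.$$
Choose a subspace of $E$ that has codimension exactly $m$ in $E$ and is orthogonal to all the means $\bar y_{S_c}$. Let $\mathbf Q$ project onto it. Since $\mathbf G\preceq\mathbf I$,
$$\mathrm{Rank}\,\mathbf Q\le s+e^hH\le se^{2h},\qquad\sum_i\mu_i|\mathbf Qu_i|^2\ge k-\frac s4-m=\frac{3s}4.\tag{8}$$
The large cores contribute at most $\sum_cV_c<s/4$ to this sum.

We now pass to a reweighted graph on $\Omega=\{i:\ell_i>2\rho\}$, a set disjoint from the small cores. For all vertices define
$$\chi_i=\min\{1,(\ell_i-2\rho)_+/\rho\},\qquad a_i=\chi_ir_i,$$
$$\nu_i=d_ia_i^2,\qquad\tilde\omega_i=\nu_i\ell_i^2,\qquad\tilde w_{ij}=w_{ij}\min(a_i,a_j)^2.$$
Write $\widetilde{\mathrm{cut}}$ for cuts with weights $\tilde w$. By (2) and the definitions,
$$\sum_j\tilde w_{ij}\le\nu_i,\qquad\sum_{i<j}\tilde w_{ij}\delta_{ij}^2\le R,\qquad4\rho^2\nu_i\le\tilde\omega_i\le\min(\nu_i,\omega_i).\tag{9}$$
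In particular, $\nu(\Omega)\le J/(4\rho^2)$.

Outside the large cores, $\chi=1$. For each center, $|\mathbf Qu_c|\le|y_c-\bar y_{S_c}|/r_c\le6\rho$, so $|\mathbf Qu_i|\le\ell_i+6\rho$ for every $i$. Consequently,
$$\sum_{i\in\Omega}\nu_i|\mathbf Qu_i|^2\ge\frac s2,\qquad|\mathbf Qu_i|\le4\ell_i\quad(i\in\Omega).\tag{10}$$

### 4.3 Localization by Heat Flow

The next lemma is the main step. It finds a small set with a small boundary that mostly avoids the vertices already used.

**Lemma 2.** *Let $F\subseteq\Omega$ satisfy $\tilde\omega(F)\le s/6400$. There is a nonempty $T\subseteq\Omega$ with*
$$\tilde\omega(T)\le200\rho^2,\qquad\nu(T\cap F)\le\tfrac12\nu(T),\qquad\widetilde{\mathrm{cut}}(T)\lesssim\sqrt{\varepsilon h}\,\nu(T).$$

*Proof:* Work in $L^2(\Omega,\nu)$. Define a self-adjoint operator $A$ by
$$\langle f,Af\rangle_\nu=\sum_{i<j}\tilde w_{ij}(f_i-f_j)^2+\sum_i\pi_if_i^2,\qquad\pi_i=\sum_j\tilde w_{ij}\delta_{ij}^2+400\,\varepsilon\,\nu_i1_F(i).$$
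It is positive semidefinite and has nonpositive off-diagonal entries. Hence $M_t=e^{-tA}$ is a contraction that preserves nonnegativity.

Let $\Psi$ and $\Psi_Q$ be the operators whose kernels with respect to $\nu$ are $\langle u_i,u_j\rangle$ and $\langle\mathbf Qu_i,\mathbf Qu_j\rangle$. Since $\nu\le\mu$, we have $0\preceq\Psi_Q\preceq\Psi\preceq I$. By (8)–(10),
$$\mathrm{Rank}\,\Psi_Q\le se^{2h},\qquad\mathrm{Tr}\,\Psi_Q\ge\frac s2,\qquad\mathrm{Tr}(A\Psi_Q)\le R+2R+6400\,\varepsilon\,\tilde\omega(F)\le4\varepsilon s.$$

*Step 1: Low rank forces slow decay.* Let $N(t)=\|M_t\Psi\|_{HS}^2$, the squared Hilbert–Schmidt norm. Jensen's inequality in an eigenbasis of $A$ gives $\mathrm{Tr}(M_t\Psi_Q)\ge\frac s2e^{-8\varepsilon t}$. Therefore
$$N(t)\ge\mathrm{Tr}(M_t\Psi M_t\Psi)\ge\mathrm{Tr}\big[(M_{t/2}\Psi_QM_{t/2})^2\big]\ge\frac{(\mathrm{Tr}\,M_t\Psi_Q)^2}{\mathrm{Rank}\,\Psi_Q}\ge\frac s4e^{-2h-16\varepsilon t}.$$
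The second inequality uses that $0\preceq U\preceq U'$ implies $\mathrm{Tr}\,U^2\le\mathrm{Tr}\,U'^2$. In the other direction,
$$N(0)\le\mathrm{Tr}\,\Psi=\nu(\Omega)\le\frac{hs}{64\rho^2}\le\frac s4e^{2h}.$$

Take $t=4h/\varepsilon$. Then $N(t)\ge e^{-68h}\nu(\Omega)$. The function $N$ is a nonnegative combination of exponentials, so $\log N$ is convex. It follows that
$$-\frac{N'(t)}{N(t)}\le\frac1t\log\frac{N(0)}{N(t)}\le17\varepsilon.\tag{11}$$

*Step 2: Nonnegativity forces localization.* For $j\in\Omega$, let $z_j$ be the image under $M_t$ of the function $i\mapsto\langle u_i,u_j\rangle$. Because $\mathbf X\ge\mathbf 0$, we have $z_j\ge0$. Moreover, $\|z_j\|_\nu^2\le u_j^T\mathbf Gu_j\le1$, and
$$\sum_j\nu_j\|z_j\|_\nu^2=N(t),\qquad\sum_j\nu_j\langle z_j,Az_j\rangle_\nu=-\tfrac12N'(t),$$
$$\sum_j\nu_j\langle1,z_j\rangle_\nu=\langle1,M_t\Psi1\rangle_\nu\le\nu(\Omega).$$

Let $\tau=e^{-68h}/4$ and $g_j=(z_j-\tau)_+$. For $z\ge0$ we have $(z-\tau)_+^2\ge z^2-2\tau z$. Hence $\sum_j\nu_j\|g_j\|_\nu^2\ge N(t)/2$. Truncation does not increase the quadratic form of $A$. By (11), some nonzero $g=g_j$ therefore satisfies
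$$\langle g,Ag\rangle_\nu\le17\varepsilon\|g\|_\nu^2,\qquad\nu(\mathrm{supp}\,g)\le\tau^{-2}.$$

Integrate over the level sets of $g^2$, and use (1) for the weights $(\tilde w,\nu)$. Since $\sqrt{34}+17<25$, some nonempty level set $U$ satisfies
$$\sqrt\varepsilon\,\widetilde{\mathrm{cut}}(U)+\pi(U)\le25\,\varepsilon\,\nu(U).$$
By the definition of $\pi$ and Cauchy–Schwarz, this implies
$$\widetilde{\mathrm{cut}}(U)\le25\sqrt\varepsilon\,\nu(U),\qquad\nu(U\cap F)\le\frac{\nu(U)}{16},\qquad\sum_{i<j\text{ in }U}\tilde w_{ij}\delta_{ij}\le5\sqrt\varepsilon\,\nu(U).\tag{12}$$

*Step 3: Refinement.* For any $\beta>0$, Appendix A constructs a random partition of $U$ with
$$\Pr(i,j\text{ separated})\le\beta\delta_{ij},\qquad\Pr(i,j\text{ together})\le e^{-\beta^2\delta_{ij}^2/8}.\tag{13}$$
Choose $\beta$ so that $e^{-\beta^2\rho^2/8}=\rho^2\tau^2/16$. Then $1\le\beta\lesssim\sqrt h$.

Fix $i\in U$. Since $\nu(U)\le\tau^{-2}$, the vertices outside $B(i,\rho)$ that share a part with $i$ have expected $\nu$-mass at most $\rho^2/16$. By Lemma 1(a) and (9), the part of $i$ thus has $\tilde\omega$-mass at most $200\rho^2$ with probability at least $15/16$.

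By Markov's inequality and (12), the following two events hold together with probability at least $1/2$:

- The parts with $\tilde\omega(T)>200\rho^2$ have total $\nu$-mass at most $\nu(U)/4$.
- $\sum_T\widetilde{\mathrm{cut}}(T)\le K\nu(U)$, where $K=(25+40\beta)\sqrt\varepsilon\lesssim\sqrt{\varepsilon h}$.

In such an outcome, the parts with $\widetilde{\mathrm{cut}}(T)>4K\nu(T)$ have total mass at most $\nu(U)/4$. By (12), those with $\nu(T\cap F)>\nu(T)/2$ have total mass at most $\nu(U)/8$. Some part avoids all three exclusions. $\square$

### 4.4 Collecting the Missing Sets

Start with $F=\emptyset$. While $\tilde\omega(F)\le s/6400$, take a set $T_j$ from Lemma 2, record $T_j'=T_j\setminus F$, and add $T_j$ to $F$. Each round adds a vertex, so the process stops. At the end,
$$\frac s{6400}<\tilde\omega(F)\le\frac s{6400}+200\rho^2.$$
By (9), $\sum_j\nu(T_j)\le2\nu(F)\lesssim s$.

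An edge that leaves some $T_j'$ is cut by the first set in the sequence $T_1,T_2,\dots$ that contains one of its endpoints. It leaves at most two of the sets $T_j'$. Therefore
$$\sum_j\widetilde{\mathrm{cut}}(T_j')\le2\sum_j\widetilde{\mathrm{cut}}(T_j)\lesssim s\sqrt{\varepsilon h}=4\sqrt{R(J+H)}.\tag{14}$$

We return to the original graph by sweeping the function $a\,1_{T_j'}$. This gives nonempty sets $Z_j\subseteq T_j'$ with
$$\sum_j\nu(T_j')\phi(Z_j)\le\sum_j\widetilde{\mathrm{cut}}(T_j')+\sum_{i<i'}w_{ii'}|a_i^2-a_{i'}^2|.\tag{15}$$
Here each cut edge is bounded using $\max(a_i,a_{i'})^2=\min(a_i,a_{i'})^2+|a_i^2-a_{i'}^2|$.

By (2),
$$|a_i-a_{i'}|\le|r_i-r_{i'}|+\max(r_i,r_{i'})\,\bar\delta_{ii'}/\rho\lesssim|y_i-y_{i'}|.$$
Hence (1) bounds the last sum in (15) by a constant times $\sqrt{R\,\nu(\Omega)}\lesssim\sqrt{RJ}$.

Apply selection to the sets $Z_j$ with weights $q_j=\tilde\omega(T_j')/(200\rho^2)$. These weights are at most one. Their sum is at least $s$, because $200\rho^2<1/6400$. Since $q_j\lesssim\nu(T_j')$, (14) and (15) give $s$ disjoint subsets of $\Omega$ of total conductance $\lesssim\sqrt{R(J+H)}$. Adding the $m$ small cores proves Proposition 2. $\square$

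## 5 THE ROUNDING ALGORITHM AND ITS GUARANTEES

**Algorithm 1** Rounding a factor to $k$ clusters

**Require:** A graph and a factor $\mathbf Y$ with $\mathbf Y\mathbf Y^T\in\mathcal X_{k,p}$.

1. If $R=0$, group the connected components into $k$ parts and stop.
2. Build the net and the partition of Proposition 1.
3. Choose the small and large cores of Lemma 1, and set $s=k-m$.
4. If $s\le0$, keep $k$ small cores. Otherwise, use Subsection 4.1 if $\sum_cV_c\ge s/4$, and Subsections 4.2–4.4 if not.
5. Complete these $k$ sets to a partition.
6. Output the better of the partitions from Steps 2 and 5.

Each random step has a checkable success condition that holds with probability at least $1/2$, and is repeated until it succeeds. Lemma 2 is called at most $n$ times. In the real-number model, the algorithm thus uses an expected polynomial number of elementary operations, symmetric eigendecompositions, and Gaussian or uniform samples.

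*Proof of Theorem 1:* Proposition 1 gives $\mathrm{NCut}_k-R\lesssim\Delta$. If $R\ge H$, then $\Delta\le H\le\sqrt{RH}$, and we are done. If $R<H$, use the net of Proposition 1, for which $J\lesssim\Delta\le H$. Proposition 2 then gives $\mathrm{NCut}_k\lesssim\sqrt{RH}$. $\square$

*Proof of Corollary 1:* (a) Up to an additive constant, the objective is $R+\gamma\Delta$. By Theorem 1, this is at least $\mathrm{NCut}_k+(\gamma-C)\Delta$. Optimal partition matrices attain $\mathrm{NCut}_k$. Every minimizer thus has $\Delta=0$, and is a partition matrix by Proposition 1.

(b) The matrix $\mathbf X=e^{-t\mathbf L}$ is nonnegative, because $\mathbf L$ has nonpositive off-diagonal entries. It lies in $\mathcal X_{k,n}$ and has $H=tR$.

(c) Use $k$ bottom eigenvectors, the first proportional to $\sqrt{\mathbf d}$. They give nonzero $f_i\in\mathbb R^k$ with
$$\sum_id_if_if_i^T=\mathbf I,\qquad\sum_{i<j}w_{ij}|f_i-f_j|^2=\Lambda:=\lambda_1+\dots+\lambda_k.$$
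Put $y_i=f_i\otimes f_i/|f_i|$. The resulting $\mathbf X$ is nonnegative, has trace $k$, and has rank at most $\min\{k^2,n\}$. It fixes the positive vector $(\sqrt{d_i}\,|f_i|)_i$, so it is admissible.

If $\psi$ is the cosine of the angle between $f_i$ and $f_j$, then
$$|y_i-y_j|^2=(|f_i|-|f_j|)^2+2|f_i||f_j|(1-\psi^2)\le2|f_i-f_j|^2.$$
Thus $R\le2\Lambda\le4k$. Also $J\le k$, and $H\le k\log\min\{k,n/k\}$ by concavity. Apply Proposition 2. $\square$

*Proof of the upper bound in Theorem 2:* Let $\mathbf X$ attain $\mathrm{OPT}_{k,p}\le R$. It has at most $p$ nonzero eigenvalues, and they sum to $k$. Hence
$$\Delta\le k-k^2/p\le\min\{k,p-k\},\qquad H\le k\log(p/k).$$
For $p\le k^2$, the bound follows from Theorem 1. For $p>k^2$, we also use Corollary 1(c) with $\Lambda\le R$, which gives $\mathrm{NCut}_k\lesssim\sqrt{Rk\log k}$. $\square$

## 6 WORST-CASE INSTANCES

This section proves the lower bound in Theorem 2. All graphs have $\mathbf d=\mathbf 1$, and all feasible matrices are block diagonal over the components. An isolated vertex contributes a block of rank one, trace one and value zero. Assume $p>k$, and redefine
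$$m=\lfloor\min\{p,k^2\}/k\rfloor.$$

### 6.1 Few Spare Columns

Suppose $m<e^{48}$. Consider a cycle of length $N\ge40$ with edge weights $1/2$, and the matrix
$$\mathbf X_{ij}=\frac{1+\cos(2\pi(i-j)/N)}N.$$
It is nonnegative and stochastic, with nonzero eigenvalues $1,\frac12,\frac12$. Its value is $1-\cos(2\pi/N)\le20/N^2$.

Take $q=\min\{p-k,\lfloor k/2\rfloor\}$ such cycles and $k-2q$ isolated vertices. The combined matrix has trace $k$, rank $k+q\le p$, and value at most $20q/N^2$.

The graph has $k-q$ components. In any $k$-partition, at least $q$ parts therefore contain no whole component. Each of these parts has conductance at least $1/N$, so the gap is at least
$$q/N-20q/N^2\ge q/(2N).$$
Choose $N=\max\{40,\lceil\sqrt{20q/R}\rceil\}$. The value is then at most $R$, and the gap is $\gtrsim\min\{q,\sqrt{Rq}\}$. This is the required bound, since $q\asymp\min\{p-k,k\}$ and, in this range, $k\log(\min\{p,k^2\}/k)\lesssim q$.

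### 6.2 Many Spare Columns

Suppose $m\ge e^{48}$, and put
$$\theta=\min\Big\{\sqrt{R/(2k)},\ 1/\sqrt{\log m}\Big\}.$$
Let $x,z$ be independent standard Gaussian vectors in $\mathbb R^{m+1}$, and let $x'=x\cos\theta+z\sin\theta$. Define
$$y(x)=\sqrt{m+1}\;\frac{x\otimes x}{|x|^2}.$$
These vectors have nonnegative inner products and satisfy $\langle y(x),\mathbb Ey\rangle=1$. Their span has dimension $(m+1)(m+2)/2\le m^2$. The distance from $x$ to the line through $x'$ is at most $|z|\tan\theta$. Hence
$$\tfrac12\mathbb E|y(x)-y(x')|^2=(m+1)\,\mathbb E\sin^2\angle(x,x')\le\frac{(m+1)^2}{m-1}\tan^2\theta<2m\theta^2.$$

Divide $\mathbb R^{m+1}$ into $N$ cells $O_i$ of equal Gaussian measure, using dyadic quantiles in each coordinate. Set
$$w_{ij}=N\Pr(x\in O_i,\ x'\in O_j),\qquad y_i=N^{-1/2}\,\mathbb E[y(x)\mid x\in O_i].$$
The Gram matrix of the $y_i$ is nonnegative and stochastic, and has rank at most $m^2$. The conditional expectations converge in $L^2$ as the cells are refined. For large $N$, the trace therefore exceeds $m$ and the value is at most $2m\theta^2$. A convex combination with $\mathbf 1\mathbf 1^T/N$ lowers the trace to exactly $m$, and increases neither the rank nor the value.

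To bound conductances we use Borell's theorem [22]: among measurable sets $S$ of a given Gaussian measure, half-spaces minimize $\Pr(x\in S,\ x'\notin S)$.

Let $S$ be a nonempty union of cells of measure at most $2/m$. Write its measure as $\Pr(x_1\ge b)$. Then $b\ge\sqrt{\log m}$. Differentiating the bivariate normal distribution in its correlation gives
$$\Pr(x_1\ge b,\ x_1'<b)=\frac1{2\pi}\int_0^\theta e^{-b^2/(1+\cos v)}dv\ge\frac{e^{-b^2/2}}{2\pi}\int_0^\theta e^{-b^2v^2/2}dv.$$
Since $\Pr(x_1\ge b)\le e^{-b^2/2}/(b\sqrt{2\pi})$, we obtain
$$\phi(S)\ge\frac1{\sqrt{2\pi}}\int_0^{b\theta}e^{-v^2/2}dv\ge\frac{\min\{1,b\theta\}}3\ge\frac{\theta\sqrt{\log m}}3.\tag{16}$$

Take $q=\lfloor k/m\rfloor$ copies of this graph and $k-qm$ isolated vertices. Since $m\le k$, we have $qm\ge k/2$. The combined matrix has trace $k$, rank at most $km\le p$, and value at most $2k\theta^2\le R$.

In a $k$-partition, at most $(k-qm)+qm/2$ parts contain an isolated vertex or more than a $2/m$ fraction of some copy. At least $k/4$ parts remain. Each of them satisfies (16), because cuts and volumes add over the copies. Using $\theta\le1/\sqrt{\log m}$ and $\log m\ge48$, the gap is at least
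$$\frac{k\theta\sqrt{\log m}}{12}-2k\theta^2\ge\frac{k\theta\sqrt{\log m}}{24}\gtrsim\min\{k,\sqrt{Rk\log m}\}.$$
This completes the proof of Theorem 2. $\square$

## 7 CONCLUSION

Every positive semidefinite stochastic matrix of integer trace $k$ can be rounded to exactly $k$ clusters, with a loss in normalized cut controlled by its defect and its entropy. This determines the worst-case price of each additional column in the factorization, from the exact formulation at $p=k$ to the unrestricted relaxation. The guarantee applies to every feasible iterate of a solver, whether or not it is stationary.

The constants have not been optimized and are large. We also leave open when local methods reach a value close to $\mathrm{OPT}_{k,p}$ on graphs for which the convex relaxation is not exact.

## REFERENCES

[1] A. Douik and B. Hassibi, "Low-rank Riemannian optimization for graph-based clustering applications," *IEEE Trans. Pattern Anal. Mach. Intell.*, 2022.

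[2] J. Shi and J. Malik, "Normalized cuts and image segmentation," *IEEE Trans. Pattern Anal. Mach. Intell.*, 2000.

[3] E. P. Xing and M. I. Jordan, "On semidefinite relaxation for normalized k-cut and connections to spectral clustering," Tech. Rep., UC Berkeley, 2003.

[4] J. Peng and Y. Wei, "Approximating K-means-type clustering via semidefinite programming," *SIAM J. Optim.*, 2007.

[5] R. Zass and A. Shashua, "Doubly stochastic normalization for spectral clustering," in *NIPS*, 2006.

[6] S. Ling and T. Strohmer, "Certifying global optimality of graph cuts via semidefinite relaxation: A performance guarantee for spectral clustering," arXiv:1806.11429.

[7] S. Burer and R. D. C. Monteiro, "A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization," *Math. Program.*, 2003.

[8] N. Boumal, V. Voroninski, and A. S. Bandeira, "Deterministic guarantees for Burer–Monteiro factorizations of smooth semidefinite programs," arXiv:1804.02008.

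[9] Y. Zhuang, X. Chen, Y. Yang, and R. Y. Zhang, "Statistically optimal K-means clustering via nonnegative low-rank semidefinite programming," in *ICLR*, 2024.

[10] A. D. McRae, P. Abdalla, A. S. Bandeira, and N. Boumal, "Nonconvex landscapes for $\mathbb Z_2$ synchronization and graph clustering are benign near exact recovery thresholds," arXiv:2407.13407.

[11] J. R. Lee, S. Oveis Gharan, and L. Trevisan, "Multi-way spectral partitioning and higher-order Cheeger inequalities," arXiv:1111.1055.

[12] A. Louis, P. Raghavendra, P. Tetali, and S. Vempala, "Many sparse cuts via higher eigenvalues," in *STOC*, 2012.

[13] Y. Li, "A sharp higher-order Cheeger inequality," arXiv:2609.35369, 2026.

[14] T. C. Kwok, L. C. Lau, Y. T. Lee, S. Oveis Gharan, and L. Trevisan, "Improved Cheeger's inequality: Analysis of spectral partitioning algorithms through higher order spectral gap," arXiv:1301.5584.

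[15] S. Arora, B. Barak, and D. Steurer, "Subexponential algorithms for unique games and related problems," in *FOCS*, 2010.

[16] M. Charikar, S. Guha, É. Tardos, and D. B. Shmoys, "A constant-factor approximation algorithm for the k-median problem," *J. Comput. Syst. Sci.*, 2002.

[17] E. Chlamtac, K. Makarychev, and Y. Makarychev, "How to play unique games using embeddings," in *FOCS*, 2006.

[18] J. Kleinberg and É. Tardos, "Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields," *J. ACM*, 2002.

[19] N. Bansal, U. Feige, R. Krauthgamer, K. Makarychev, V. Nagarajan, J. Naor, and R. Schwartz, "Min-max graph partitioning and small set expansion," *SIAM J. Comput.*, 2014.

[20] S. Khot and N. K. Vishnoi, "The unique games conjecture, integrality gap for cut problems and embeddability of negative type metrics into $\ell_1$," in *FOCS*, 2005.

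[21] A. Kitaev, "Almost-idempotent quantum channels and approximate $C^*$-algebras," arXiv:2405.02434.

[22] C. Borell, "Geometric bounds on the Ornstein–Uhlenbeck velocity process," *Z. Wahrsch. Verw. Gebiete*, 1985.

## APPENDIX A: THE RANDOM PARTITION

For $i\in U$, let $f_i$ be the density of the Gaussian distribution with mean $\beta\xi_i$ and identity covariance. Draw independent points $(z_1,v_1),(z_2,v_2),\dots$ uniformly from the region under the graph of $\sum_if_i$. Each draw takes one sample from the Gaussian mixture and one uniform sample.

Label $i$ by the first index $t$ with $v_t\le f_i(z_t)$, and group vertices with equal labels. All vertices are labeled after an expected $O(n\log(2n))$ draws.

Let $\vartheta$ be the total variation distance between $f_i$ and $f_j$. The two labels agree with probability
$$\frac{\int\min(f_i,f_j)}{\int\max(f_i,f_j)}=\frac{1-\vartheta}{1+\vartheta}.$$
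For a standard Gaussian $Z$, we have $\vartheta=\Pr(|Z|\le\beta\delta_{ij}/2)$. The labels therefore differ with probability at most $2\vartheta\le\beta\delta_{ij}$. They agree with probability at most $1-\vartheta\le e^{-\beta^2\delta_{ij}^2/8}$. This proves (13). $\square$
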